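\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calO}{\mathcal{O}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remarksimple}[theorem]{Remark}
\newenvironment{remark}{\begin{remarksimple}\normalfont}{\hfill$\diamond$\end{remarksimple}}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Exact level-2 condition numbers of analytic matrix functions in the Frobenius norm: A general formula, closed forms and higher levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

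\begin{abstract}
We give an exact formula for the absolute level-2 condition number of $f(A)$ in the Frobenius norm. It holds for every complex square matrix $A$ and every $f$ that is analytic near its spectrum. The formula maximizes the norm of the second Fr\'echet derivative over the unit sphere of an eigenspace determined by the first. For almost every $A$ it reduces to a single derivative evaluation, although its evaluation is NP-hard in the worst case when $f$ is a monomial given as part of the input. For normal $A$ we deduce bounds that differ by a factor $2\sqrt2$, and a closed form under a condition on ties among divided differences. We also treat higher levels. If $f$ is a nonconstant Stieltjes function and $A$ is Hermitian positive definite, the level-$k$ condition number equals $|f^{(k)}(\lambda_{\min})|$ for all $k$ whenever $\lambda_{\min}$ is simple or $f$ is a M\"obius transformation. In all remaining cases this identity holds for $k\le2$, and the level-3 condition number is infinite.
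\end{abstract}

\end{frontmatter}

\section{Introduction}

The exponential, the logarithm and fractional powers of a matrix are computed routinely in scientific computing, usually from inexact data. The effect of a small error $E$ in $A\in\Cnn$ on $f(A)$ is described by the Fr\'echet derivative $L_f(A,E)$, the linear part of $f(A+E)-f(A)$; see~\cite[Chapter~3]{Higham2008}. Differentiating once more with respect to $A$ gives the symmetric bilinear map $L_f^{(2)}(A,\cdot,\cdot)$.

Throughout, $f$ is analytic on an open set $\Omega\subseteq\C$ containing $\spec(A)$, perturbations are complex, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the spectral norm. Suppressing $f$ in the notation, we write
\[
\kappa_1(A)=\max_{\|E\|=1}\|L_f(A,E)\|
\]
for the absolute condition number, and we define the condition numbers of higher level by
\begin{equation}\label{eq:levels}
\kappa_{k+1}(A)=\lim_{\varepsilon\to0}\ \sup_{\|Z\|\le\varepsilon}\frac{|\kappa_k(A+Z)-\kappa_k(A)|}{\varepsilon},\qquad k\ge1.
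\end{equation}
The value $\infty$ is allowed. Whenever we state a value of $\kappa_{k+1}$, the existence of the limit is part of the statement. All $\kappa_k$ are invariant under unitary similarity.

The level-2 condition number goes back to Demmel~\cite{Demmel1987} and was analyzed for inversion and linear systems by D.~J.~Higham~\cite{DHigham1995}. For matrix functions, Higham and Relton~\cite{HighamRelton2014} proved
\begin{equation}\label{eq:HR}
\kappa_2(A)\le\max_{\|E\|=\|Z\|=1}\|L_f^{(2)}(A,E,Z)\|\le\|K_f^{(2)}(A)\|_2,
\end{equation}
where $K_f^{(2)}(A)$ is the $n^4\times n^2$ Kronecker form of the second derivative. They also found the exact value for the inverse and, in the spectral norm, for the exponential of a normal matrix. Schweitzer~\cite{Schweitzer2022} derived integral representations of higher-order Fr\'echet derivatives and used them to prove
\begin{equation}\label{eq:Sch}
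\kappa_2(A)=|f''(\lambda_{\min})|
\end{equation}
under three assumptions: $f(z)$ or $f(z)/z$ is a Stieltjes function, $A$ is Hermitian positive definite, and its smallest eigenvalue $\lambda_{\min}$ is simple. Arslan, Relton and Schweitzer~\cite{ARS2023} subsequently studied structured perturbations. They point out in~\cite[Section~3.4]{ARS2023} that, apart from such special cases, no algorithm for the exact level-2 condition number is known.

Our main result, Theorem~\ref{the:main}, needs none of the three assumptions. It states that
\[
\kappa_2(A)=\max\bigl\{\|L_f^{(2)}(A,E,E)\| : \|E\|=1,\ L_f(A,E)=\kappa_1(A)E^H\bigr\}.
\]
For almost every $A$, all admissible $E$ give the same value. We use the formula to extend~\eqref{eq:Sch} to large classes of functions of normal matrices, with eigenvalues of any multiplicity (Theorem~\ref{the:normal}). We also determine exactly when~\eqref{eq:Sch} continues to all levels for the functions and positive definite matrices of~\cite{Schweitzer2022}: this happens if and only if $\lambda_{\min}$ is simple or $f$ is a M\"obius transformation (Theorem~\ref{the:stieltjes}, which covers certain nonnormal matrices as well).

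We proceed as follows. Section~\ref{sec:general} proves the general formula, starting from the integral representation in~\cite{Schweitzer2022}. Section~\ref{sec:normal} recalls the known results for Hermitian matrices and evaluates the formula for normal ones. Section~\ref{sec:higher} concerns the levels $k\ge3$. In Section~\ref{sec:computation} we discuss the cost of computing $\kappa_2$ and prove NP-hardness. Section~\ref{sec:conclusions} lists some open questions.

\section{An exact representation of the level-2 condition number}\label{sec:general}

We first express $\kappa_1$ as the largest eigenvalue of a self-adjoint operator and then differentiate this eigenvalue.

\subsection{Symmetry of the Fr\'echet derivatives}

Let $\Gamma$ be a contour, possibly with several components, that winds once around $\spec(A)$ and lies in $\Omega$ together with its interior. With $R=(\zeta I-A)^{-1}$, the first two cases of~\cite[Theorem~2]{Schweitzer2022} read
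\begin{equation}\label{eq:integral}
L_f(A,E)=\frac1{2\pi i}\int_\Gamma f(\zeta)\,RER\d\zeta,\qquad
L_f^{(2)}(A,E,Z)=\frac1{2\pi i}\int_\Gamma f(\zeta)\,(RERZR+RZRER)\d\zeta.
\end{equation}
The same contour serves for all nearby matrices, so both derivatives depend analytically on $A$. By cyclicity of the trace, \eqref{eq:integral} also yields the familiar fact that
\begin{equation}\label{eq:symmetry}
\tr\bigl(F\,L_f(A,E)\bigr)\ \text{is symmetric in }E,F,\qquad
\tr\bigl(F\,L_f^{(2)}(A,E,Z)\bigr)\ \text{is symmetric in }E,F,Z.
\end{equation}

We regard $\Cnn$ as a real Euclidean space with inner product $\langle X,Y\rangle=\re\tr(X^HY)$ and put
\begin{align*}
\calS_AE&=L_f(A,E)^H, & Q_A(E)&=\re\tr\bigl(E\,L_f(A,E)\bigr),\\
\calT(A)&=\{E: L_f(A,E)=\kappa_1(A)E^H\}, & \calT_1(A)&=\{E\in\calT(A):\|E\|=1\}.
\end{align*}
The next lemma is a coordinate-free form of the Takagi factorization of a complex symmetric matrix~\cite[Section~4.4]{HornJohnson2013}.

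\begin{lemma}\label{lem:takagi}
The real-linear operator $\calS_A$ is self-adjoint and has quadratic form $Q_A$. Its largest eigenvalue is $\kappa_1(A)$, with eigenspace $\calT(A)$. If $\kappa_1(A)>0$, then
\[
\{V:\|L_f(A,V)\|=\kappa_1(A)\|V\|\}=\calT(A)\oplus i\calT(A),
\]
the sum is orthogonal, and $\dim_\R\calT(A)$ is the multiplicity of the largest singular value of $L_f(A,\cdot)$.
\end{lemma}
\begin{proof}
We have $\langle\calS_AE,F\rangle=\re\tr(F\,L_f(A,E))$, which is symmetric by~\eqref{eq:symmetry}. The norm of $\calS_A$ is $\kappa_1(A)$. Since $\calS_A(iE)=-i\calS_AE$, multiplication by $i$ maps the eigenspace of $\sigma$ onto that of $-\sigma$. Hence $\pm\kappa_1(A)$ are the extreme eigenvalues, with eigenspaces $\calT(A)$ and $i\calT(A)$, and the norm is attained exactly on their sum.\hfill\qed
\end{proof}

\subsection{The formula for arbitrary matrices}

The proof below uses the classical argument for differentiating a maximum~\cite{Danskin1967}. The symmetry~\eqref{eq:symmetry} then lets us evaluate the supremum over $Z$ in~\eqref{eq:levels} explicitly.

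\begin{theorem}\label{the:main}
Let $A\in\Cnn$ and let $f$ be analytic near $\spec(A)$. Then, as $Z\to0$,
\begin{equation}\label{eq:expansion}
\kappa_1(A+Z)=\kappa_1(A)+\max_{E\in\calT_1(A)}\re\tr\bigl(Z\,L_f^{(2)}(A,E,E)\bigr)+\calO(\|Z\|^2),
\end{equation}
and
\begin{equation}\label{eq:main}
\kappa_2(A)=\max_{E\in\calT_1(A)}\|L_f^{(2)}(A,E,E)\|.
\end{equation}
\end{theorem}
\begin{proof}
Write $G(E)=L_f^{(2)}(A,E,E)$, and let $h(Z)$ be the maximum in~\eqref{eq:expansion}. Taylor expansion and~\eqref{eq:symmetry} give, uniformly for $\|E\|=1$,
\begin{equation}\label{eq:taylor}
Q_{A+Z}(E)=Q_A(E)+\re\tr\bigl(Z\,G(E)\bigr)+\calO(\|Z\|^2).
\end{equation}
By Lemma~\ref{lem:takagi}, $\kappa_1(A+Z)$ is the maximum of the left-hand side over the unit sphere. Restricting $E$ to $\calT_1(A)$ proves ``$\ge$'' in~\eqref{eq:expansion}.

For the converse, let $\|E\|=1$ and let $E_0$ be a point of $\calT_1(A)$ nearest to $E$. There is $\delta>0$, independent of $E$, with
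\[
Q_A(E)\le\kappa_1(A)-\delta\|E-E_0\|^2.
\]
This is trivial if $\calT(A)=\Cnn$. Otherwise let $2\delta$ be the gap between the two largest distinct eigenvalues of $\calS_A$, and let $t$ be the norm of the projection of $E$ onto $\calT(A)$. Then $Q_A(E)\le\kappa_1(A)-2\delta(1-t^2)$, while $\|E-E_0\|^2=2(1-t)\le2(1-t^2)$. If $M$ is a Lipschitz constant of $G$ on the unit ball, \eqref{eq:taylor} now gives
\[
Q_{A+Z}(E)\le\kappa_1(A)+h(Z)+M\|Z\|\,\|E-E_0\|-\delta\|E-E_0\|^2+\calO(\|Z\|^2).
\]
The two terms containing $E_0$ add up to at most $M^2\|Z\|^2/(4\delta)$. This proves~\eqref{eq:expansion}.

Let $g$ be the maximum in~\eqref{eq:main}, attained at $E_*$. The Cauchy--Schwarz inequality gives $|h(Z)|\le g\|Z\|$. If $g>0$, equality holds for $Z=\varepsilon G(E_*)^H/g$. So the supremum in~\eqref{eq:levels} equals $g+\calO(\varepsilon)$.\hfill\qed
\end{proof}

Usually no maximization is needed.

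\begin{corollary}\label{cor:generic}
Suppose that $\kappa_1$ is differentiable at $A$ in the real sense. Then $\kappa_2(A)=\|L_f^{(2)}(A,E,E)\|$ for every $E\in\calT_1(A)$. If also $\kappa_1(A)>0$, then every $V$ with $\|V\|=1$ and $\|L_f(A,V)\|=\kappa_1(A)$ satisfies
\begin{equation}\label{eq:generic}
\kappa_2(A)=\frac{\bigl\|L_f^{(2)}\bigl(A,V,L_f(A,V)^H\bigr)\bigr\|}{\kappa_1(A)}.
\end{equation}
The differentiability assumption holds for almost every $A\in\Cnn$ with spectrum in $\Omega$, and whenever the largest singular value of $L_f(A,\cdot)$ is positive and simple.
\end{corollary}
\begin{proof}
We keep the notation of the previous proof. Differentiability means that $h$ is real-linear. A linear functional that is bounded above by another one coincides with it, so $G$ has a constant value $G_0$ on $\calT_1(A)$. By Lemma~\ref{lem:takagi}, $V=E+iF$ with $E,F\in\calT(A)$ and $\|E\|^2+\|F\|^2=1$. Then $L_f(A,V)^H=\kappa_1(A)(E-iF)$ and
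\[
L_f^{(2)}(A,E+iF,E-iF)=G(E)+G(F)=G_0,
\]
which gives~\eqref{eq:generic}. As the norm of an analytic operator-valued function, $\kappa_1$ is locally Lipschitz, and hence differentiable almost everywhere by Rademacher's theorem. If the largest singular value is positive and simple, then $\calT_1(A)=\{E,-E\}$ for some $E$, and $h$ is linear.\hfill\qed
\end{proof}

\section{The level-2 condition number of functions of normal matrices}\label{sec:normal}

We begin with the two closest earlier results. A Stieltjes function is a function of the form $\int_0^\infty(z+t)^{-1}\d\mu(t)$ on $\C\setminus(-\infty,0]$, where $\mu$ is a nonnegative measure for which the integral converges.

\begin{theorem}[Theorem~5.5 in~\cite{HighamRelton2014}; Theorem~7 and Corollary~8 in~\cite{Schweitzer2022}]\label{the:known}
Let $A$ be Hermitian.
\begin{itemize}
\item[(i)] If $f$ is real with strictly monotonic derivative, and $|f'|$ attains its maximum over $\spec(A)$ only at a simple eigenvalue $\lambda$, then $\kappa_2(A)\ge|f''(\lambda)|$.
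\item[(ii)] If $A$ is positive definite and $f(z)$ or $f(z)/z$ is a Stieltjes function, then $\kappa_2(A)\le|f''(\lambda_{\min})|$. Equality holds if $\lambda_{\min}$ is simple.
\end{itemize}
\end{theorem}

Now let $A=\sum_i\lambda_iP_i$ be normal, with \emph{distinct} eigenvalues $\lambda_i$ and orthogonal spectral projectors $P_i$, and write $E_{ij}=P_iEP_j$. Inserting $R=\sum_i(\zeta-\lambda_i)^{-1}P_i$ into~\eqref{eq:integral} gives the Dalecki\u{\i}--Kre\u{\i}n formulas (cf.~\cite[Section~4]{Rubensson2023})
\begin{equation}\label{eq:DK}
L_f(A,E)=\sum_{i,j}f[\lambda_i,\lambda_j]E_{ij},\qquad
L_f^{(2)}(A,E,E)=2\sum_{i,\ell,j}f[\lambda_i,\lambda_\ell,\lambda_j]E_{i\ell}E_{\ell j},
\end{equation}
where brackets denote divided differences. In particular, $\kappa_1(A)=\max_{i,j}|f[\lambda_i,\lambda_j]|$. We call $(i,j)$ \emph{active} if it attains this maximum, and we set
\[
g_{ii}=|f''(\lambda_i)|,\qquad
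g_{ij}=\bigl(|f[\lambda_i,\lambda_i,\lambda_j]|^2+|f[\lambda_i,\lambda_j,\lambda_j]|^2\bigr)^{1/2}\quad(i\ne j).
\]

\begin{theorem}\label{the:normal}
Let $A$ be normal and let $f$ be analytic near $\spec(A)$.
\begin{itemize}
\item[(i)] Suppose that $f[\lambda_i,\lambda_\ell]=f[\lambda_\ell,\lambda_j]$ whenever $(i,\ell)$ and $(\ell,j)$ are both active. This holds, for example, if the active pair is unique up to order. Then
\begin{equation}\label{eq:normal}
\kappa_2(A)=\max\{g_{ij}:(i,j)\text{ active}\}.
\end{equation}
\item[(ii)] In all cases, $\gamma/\sqrt2\le\kappa_2(A)\le2\gamma$, where
$\gamma=\max\{|f[\lambda_i,\lambda_\ell,\lambda_j]|:(i,\ell),(\ell,j)\text{ active}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $G(E)=L_f^{(2)}(A,E,E)$. By~\eqref{eq:DK}, every $E\in\calT(A)$ has $E_{ij}=0$ unless $(i,j)$ is active. Fix a unit eigenvector $u_i$ for each $\lambda_i$. For an active pair, choose $|\theta_{ij}|=1$ with $\theta_{ij}^2f[\lambda_i,\lambda_j]=\kappa_1(A)$ and put
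\[
W^{ii}=\theta_{ii}u_iu_i^H,\qquad W^{ij}=\frac{\theta_{ij}}{\sqrt2}\,(u_iu_j^H+u_ju_i^H)\quad(i\ne j).
\]
By~\eqref{eq:DK}, $W^{ij}\in\calT_1(A)$ and $\|G(W^{ij})\|=g_{ij}$. Thus ``$\ge$'' in~\eqref{eq:normal} always holds.

(i) Let $E\in\calT_1(A)$. If $(i,\ell)$ and $(\ell,j)$ are active and $i\ne j$, then
\[
f[\lambda_i,\lambda_\ell,\lambda_j]=\frac{f[\lambda_i,\lambda_\ell]-f[\lambda_\ell,\lambda_j]}{\lambda_i-\lambda_j}=0.
\]
Therefore
\[
G(E)=\sum_if''(\lambda_i)E_{ii}^2+2\sum_{i<j}\bigl(f[\lambda_i,\lambda_i,\lambda_j]E_{ij}E_{ji}+f[\lambda_i,\lambda_j,\lambda_j]E_{ji}E_{ij}\bigr).
\]
The two matrices in parentheses are orthogonal to each other, so
\[
\|G(E)\|\le\sum_ig_{ii}\|E_{ii}\|^2+2\sum_{i<j}g_{ij}\|E_{ij}\|\,\|E_{ji}\|\le\sum_{i,j}g_{ij}\|E_{ij}\|^2.
\]
The last sum is a convex combination of the $g_{ij}$ over active pairs, and Theorem~\ref{the:main} gives~\eqref{eq:normal}.

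(ii) For $E\in\calT_1(A)$, let $N$ be the matrix with entries $\|E_{ij}\|$. Then $\|P_iG(E)P_j\|\le2\gamma(N^2)_{ij}$, and so $\|G(E)\|\le2\gamma\|N\|^2=2\gamma$.

For the lower bound, let $\gamma$ be attained at $(i,\ell,j)$. If $i=j$, then $\kappa_2(A)\ge g_{i\ell}\ge\gamma$. Otherwise $W^{i\ell}$ and $W^{\ell j}$ occupy different blocks, so $E=(W^{i\ell}+W^{\ell j})/\sqrt2$ lies in $\calT_1(A)$. Its blocks $E_{i\ell}$ and $E_{\ell j}$ are multiples of $u_iu_\ell^H$ and $u_\ell u_j^H$ with coefficients of modulus at least $1/2$, and $E_{ik}E_{kj}=0$ for $k\ne\ell$. Hence $\|P_iG(E)P_j\|\ge\gamma/2$. The same holds for $P_jG(E)P_i$, so $\|G(E)\|\ge\gamma/\sqrt2$.\hfill\qed
\end{proof}

For analytic $f$ it follows that both inequalities in Theorem~\ref{the:known} are equalities, and that simplicity of the eigenvalue is not needed.

\begin{corollary}\label{cor:hermitian}
Let $A$ be Hermitian, and let $f$ be real on an open interval $J$ with $\spec(A)\subset J\subset\Omega$. If $f$ is monotonic on $J$, then~\eqref{eq:normal} holds. If $f'$ is strictly monotonic on $J$, then
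\[
\kappa_2(A)=\max\{|f''(\lambda)|:\lambda\in\spec(A),\ |f'(\lambda)|=\kappa_1(A)\}.
\]
\end{corollary}
\begin{proof}
If $f$ is monotonic, no two first divided differences have opposite signs, so the active ones are equal. If $f'$ is strictly monotonic and $i\ne j$, then $f[\lambda_i,\lambda_j]$ lies strictly between $f'(\lambda_i)$ and $f'(\lambda_j)$, so $(i,j)$ is not active. In both cases Theorem~\ref{the:normal}(i) applies.\hfill\qed
\end{proof}

\begin{remark}
Active pairs with $i\ne j$ occur for the sign function of a nonsingular, indefinite Hermitian matrix. If $\Delta$ is the distance between the positive and the negative part of the spectrum, then $\kappa_1(A)=2/\Delta$, and~\eqref{eq:normal} gives $\kappa_2(A)=2\sqrt2/\Delta^2$.

The hypothesis in Theorem~\ref{the:normal}(i) cannot be omitted. For $A=\diag(0,1)$ and $f(z)=-z-z^2+9z^3-6z^4$ we have $f'(0)=-1$, $f[0,1]=1$ and $f'(1)=0$, and the right-hand side of~\eqref{eq:normal} is $\sqrt5$. However,
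\[
E=\begin{bmatrix}i/\sqrt2&1/2\\1/2&0\end{bmatrix}\in\calT_1(A),\qquad
L_f^{(2)}(A,E,E)=\begin{bmatrix}2&i\sqrt2\\i\sqrt2&-1/2\end{bmatrix},
\]
so $\kappa_2(A)\ge\sqrt{33}/2>\sqrt5$.
\end{remark}

\section{Condition numbers of higher level}\label{sec:higher}

The multiplicity of an eigenvalue does not enter~\eqref{eq:normal}. In this section we show that it becomes decisive at level three. We first work with general analytic $f$ and then specialize to the functions of~\cite{Schweitzer2022}.

\subsection{Dominant eigenvalues}

We call $\lambda$ an \emph{$f$-dominant eigenvalue of $A$ of multiplicity $m$} if $f'(\lambda)\ne0$ and $A$ is unitarily similar to $\lambda I_m\oplus D$, where $D$ is either absent or satisfies
\begin{equation}\label{eq:dominant}
\kappa_1(D)<|f'(\lambda)|,\qquad\|f[\lambda,D]\|_2<|f'(\lambda)|.
\end{equation}
Here $f[\lambda,D]$ is the function $z\mapsto f[\lambda,z]$ evaluated at $D$. The matrix $D$ need not be normal. If it is, \eqref{eq:dominant} says that the pair belonging to $(\lambda,\lambda)$ is the only active one. In the proofs we assume $A=\lambda I_m\oplus D$.

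\begin{lemma}\label{lem:local}
Let~\eqref{eq:dominant} hold. For all $(C,D')$ sufficiently close to $(\lambda I_m,D)$, we have $\calT(C\oplus D')=\{E\oplus0:E\in\calT(C)\}$ and $\kappa_j(C\oplus D')=\kappa_j(C)$ for $j=1,2$.
\end{lemma}
\begin{proof}
The resolvent of $C\oplus D'$ is block diagonal. By~\eqref{eq:integral}, $L_f(C\oplus D',\cdot)$ is therefore the orthogonal sum of four maps, one on each block, and these depend continuously on $(C,D')$. At $(\lambda I_m,D)$ they are
\[
E_{11}\mapsto f'(\lambda)E_{11},\quad E_{12}\mapsto E_{12}f[\lambda,D],\quad E_{21}\mapsto f[\lambda,D]E_{21},\quad E_{22}\mapsto L_f(D,E_{22}).
\]
The first has strictly the largest norm, and this persists nearby. The claims about $\kappa_1$ and $\calT$ follow. The claim about $\kappa_2$ follows from~\eqref{eq:main}, because $L_f^{(2)}(C\oplus D',E\oplus0,E\oplus0)=L_f^{(2)}(C,E,E)\oplus0$.\hfill\qed
\end{proof}

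The induction in the next proof uses the idea of the principle of symmetric criticality~\cite{Palais1979}: at a point fixed by a symmetry, the gradient of an invariant function is also fixed.

\begin{theorem}\label{the:simple}
Let $\lambda$ be an $f$-dominant eigenvalue of $A$ of multiplicity $m$. Then $\kappa_1(A)=|f'(\lambda)|$ and $\kappa_2(A)=|f''(\lambda)|$. If $m=1$ and $f^{(j)}(\lambda)\ne0$ for $1\le j<k$, then $\kappa_k(A)=|f^{(k)}(\lambda)|$.
\end{theorem}
\begin{proof}
The first two identities follow from Lemma~\ref{lem:local} and Theorem~\ref{the:normal}(i), applied to $\lambda I_m$. Let $m=1$, and consider the identity
\begin{equation}\label{eq:induction}
\kappa_j(z\oplus D')=|f^{(j)}(z)|\quad\text{for }(z,D')\text{ near }(\lambda,D).
\end{equation}
For $j=1$ it holds by Lemma~\ref{lem:local}. That lemma also shows that $\calT(A)$ has dimension one. Hence the largest eigenvalue of $\calS_A$ is simple, and $\kappa_1$ is real analytic in a neighborhood of $A$ in $\Cnn$.

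Suppose that $j<k$, that~\eqref{eq:induction} holds, and that $\kappa_j$ is real analytic near $A$. Then $\kappa_{j+1}=\|\nabla\kappa_j\|$ near $A$. The function $\kappa_j$ is invariant under the isometry $B\mapsto UBU$ with $U=1\oplus(-I)$. Its gradient at $z\oplus D'$ is thus fixed by this isometry, that is, block diagonal. So it equals the gradient of the restriction of $\kappa_j$ to block diagonal matrices. By~\eqref{eq:induction} this restriction is $|f^{(j)}(z)|$. Since $f^{(j)}$ is analytic and nonzero near $\lambda$, the gradient has norm $|f^{(j+1)}(z)|$. This proves~\eqref{eq:induction} for $j+1$. If $j+1<k$, then $\nabla\kappa_j(A)\ne0$, so $\kappa_{j+1}$ is real analytic near $A$ and the induction continues.\hfill\qed
\end{proof}

\subsection{Discontinuity at a multiple dominant eigenvalue}

We call $f$ \emph{exceptional at $\lambda$} if, near $\lambda$ and for some branch of the power,
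\[
f(z)=\beta_0+\beta_1(z-z_0)^\alpha\quad\text{with }|\alpha|=1,\ z_0\ne\lambda.
\]
These functions arise as follows.

\begin{lemma}\label{lem:scalar}
Let $f'(\lambda)f''(\lambda)\ne0$. Suppose that $|f[x,y]|=|f'(x)|$ for all $x,y$ near $\lambda$ with $|f'(x)|=|f'(y)|$. Then $f$ is exceptional at $\lambda$.
\end{lemma}
\begin{proof}
A branch of $\log f'$ has an analytic inverse $\varphi$ near $\lambda$, so that $f'(\varphi(w))=e^w$. Put $p=\varphi''/\varphi'$. For $x=\varphi(w+h)$ and $y=\varphi(w-h)$, Taylor expansion gives
\[
f[x,y]=e^w\,\frac{\int_{-h}^he^s\varphi'(w+s)\d s}{\int_{-h}^h\varphi'(w+s)\d s}
=e^w\Bigl(1+\frac{h^2}6\bigl(1+2p(w)\bigr)+\calO(h^4)\Bigr).
\]
If $h$ is purely imaginary, then $|f'(x)|=|f'(y)|=|e^w|$. The hypothesis therefore forces $\re p(w)=-1/2$ on an open set, so $p$ is constant. Integrating, we get $\varphi(w)=z_0+c_1e^{pw}$ and $f(\varphi(w))=\beta_0+c_2e^{(p+1)w}$ with $c_1\ne0$. Thus $f$ has the stated form with $\alpha=(p+1)/p=-\bar p/p$.\hfill\qed
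\end{proof}

\begin{lemma}\label{lem:twobytwo}
Let $f'(\lambda)f''(\lambda)\ne0$ and let $f$ not be exceptional at $\lambda$. Then there is a sequence of matrices $C\to\lambda I_2$ along which $\kappa_2(C)\to|f''(\lambda)|/\sqrt2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:scalar} there is a sequence of pairs $(x,y)\to(\lambda,\lambda)$ for which $c=|f'(x)|=|f'(y)|>0$ differs from the modulus of $d=f[x,y]$. Necessarily $x\ne y$. Both $u=f[x,x,y]$ and $v=f[x,y,y]$ tend to $f''(\lambda)/2$. After passing to a subsequence, one of the following cases holds throughout.

\emph{Case 1: $|d|>c$.} Only the off-diagonal pair is active for $C=\diag(x,y)$. By~\eqref{eq:normal}, $\kappa_2(C)=(|u|^2+|v|^2)^{1/2}$, which has the required limit.

\emph{Case 2: $|d|<c$.} Here we need a nonnormal perturbation. Fix $(x,y)$ for the moment, and let
\[
C_s=\begin{bmatrix}x&s\\0&y\end{bmatrix},\qquad s\ge0.
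\]
Choose unimodular $\theta_1,\theta_2$ with $\theta_1^2f'(x)=\theta_2^2f'(y)=c$ and $\re(\theta_2/\theta_1)\ge0$. By~\eqref{eq:DK},
\[
\calT_1(C_0)=\{\diag(\xi\theta_1,\eta\theta_2):\xi,\eta\in\R,\ \xi^2+\eta^2=1\}.
\]
For $E=(e_{ij})$ put $\ell(E)=ue_{11}+ve_{22}$, and let $w=f[x,x,y,y]$. Inserting the resolvent of $C_s$ into~\eqref{eq:integral} gives
\[
\tr\bigl(E\,L_f(C_s,E)\bigr)=f'(x)e_{11}^2+f'(y)e_{22}^2+2de_{12}e_{21}+2se_{21}\ell(E)+s^2we_{21}^2.
\]
With $\rho=c-|d|^2/c>0$, completing the square in $e_{12}$ yields
\begin{align}
Q_{C_s}(E)-c\|E\|^2={}&\Bigl[\re\bigl(f'(x)e_{11}^2+f'(y)e_{22}^2\bigr)-c|e_{11}|^2-c|e_{22}|^2\Bigr]-c\,\bigl|e_{12}-\overline{de_{21}}/c\bigr|^2\nonumber\\
&-\rho|e_{21}|^2+\re\bigl(2se_{21}\ell(E)+s^2we_{21}^2\bigr).\label{eq:square}
\end{align}
The expression in square brackets is nonpositive, and it vanishes if the diagonal part of $E$ lies in $\calT(C_0)$.

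Let $\ell_*$ be the maximum of $|\ell|$ on $\calT_1(C_0)$, attained at $E_*$. Add to $E_*$ the entries $e_{21}=s\overline{\ell(E_*)}/\rho$ and $e_{12}=\overline{de_{21}}/c$. The resulting matrix has norm $1+\calO(s^2)$, and inserting it into~\eqref{eq:square} shows that
\[
\kappa_1(C_s)-c\ge s^2\ell_*^2/\rho+\calO(s^4).
\]
Next let $E_s\in\calT_1(C_s)$ attain the maximum in~\eqref{eq:main}. Discarding the first line of the right-hand side of~\eqref{eq:square} and maximizing over $|e_{21}|$, we find for small $s>0$ that
\[
\kappa_1(C_s)-c=Q_{C_s}(E_s)-c\le\frac{s^2|\ell(E_s)|^2}{\rho-s^2|w|}.
\]
The two bounds give $\liminf_{s\to0}|\ell(E_s)|\ge\ell_*$. Choose a sequence $s\to0$ along which $E_s$ converges. By continuity its limit is a matrix $\diag(\xi\theta_1,\eta\theta_2)\in\calT_1(C_0)$, and we have just shown that $(\xi,\eta)$ maximizes $|u\theta_1\xi+v\theta_2\eta|$ on the unit circle. Along this sequence, \eqref{eq:main} and~\eqref{eq:DK} give
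\begin{equation}\label{eq:limit}
\kappa_2(C_s)\to\bigl(|f''(x)|^2\xi^4+|f''(y)|^2\eta^4\bigr)^{1/2}.
\end{equation}

Now let $(x,y)\to(\lambda,\lambda)$. Then $\theta_2/\theta_1\to1$ and $u,v\to f''(\lambda)/2\ne0$. Every limit point of $(\xi,\eta)$ therefore maximizes $|\xi+\eta|$ on the unit circle, so $\xi^2,\eta^2\to1/2$. Hence the right-hand side of~\eqref{eq:limit} tends to $|f''(\lambda)|/\sqrt2$. Choosing for each pair $(x,y)$ a sufficiently small $s$ from its sequence completes the proof.\hfill\qed
\end{proof}

\begin{theorem}\label{the:multiple}
Let $\lambda$ be an $f$-dominant eigenvalue of $A$ of multiplicity $m\ge2$. If $f''(\lambda)\ne0$ and $f$ is not exceptional at $\lambda$, then
\[
\liminf_{B\to A}\kappa_2(B)\le\frac{\kappa_2(A)}{\sqrt2}<\kappa_2(A),\qquad\text{and hence}\qquad\kappa_3(A)=\infty.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{the:simple}, $\kappa_2(A)=|f''(\lambda)|>0$. For small $t>0$ put $\lambda_t=\lambda-tf'(\lambda)/f''(\lambda)$. Then
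\[
f'(\lambda_t)=f'(\lambda)\bigl(1-t+\calO(t^2)\bigr),\qquad f[\lambda,\lambda_t]=f'(\lambda)\bigl(1-t/2+\calO(t^2)\bigr),
\]
so $\lambda$ is an $f$-dominant eigenvalue of $\lambda I_2\oplus\lambda_tI_{m-2}$ of multiplicity two. Two applications of Lemma~\ref{lem:local} show that
\[
\kappa_2(C\oplus\lambda_tI_{m-2}\oplus D)=\kappa_2(C\oplus\lambda_tI_{m-2})=\kappa_2(C)
\]
if $t$ is small and $C$ is sufficiently close to $\lambda I_2$, depending on $t$. Lemma~\ref{lem:twobytwo} now gives the bound on the limit inferior. For $k=2$, the supremum in~\eqref{eq:levels} is consequently at least $(1-1/\sqrt2)\,|f''(\lambda)|/\varepsilon$.\hfill\qed
\end{proof}

\subsection{Stieltjes functions and related functions}

For the functions in Theorem~\ref{the:known}(ii), these results give a complete classification. The assumption on $A$ below holds for every Hermitian positive definite matrix, with $\lambda=\lambda_{\min}$. It also holds for some nonnormal matrices, since it covers $A=(1+\lambda)I-P$ for every doubly stochastic $P$ and every $\lambda>0$.

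\begin{theorem}\label{the:stieltjes}
Let $f$ be nonconstant, and let $f(z)$ or $f(z)/z$ be a Stieltjes function. Suppose that $\lambda=\lambda_{\min}\bigl((A+A^H)/2\bigr)$ is positive and is an eigenvalue of $A$. Then $\kappa_k(A)=|f^{(k)}(\lambda)|$ for $k=1,2$. Moreover:
\begin{itemize}
\item[(i)] If $\lambda$ is a simple eigenvalue of $A$ or $f$ is a M\"obius transformation, then $\kappa_k(A)=|f^{(k)}(\lambda)|$ for all $k\ge1$.
\item[(ii)] In all other cases, $\kappa_2$ is discontinuous at $A$ and $\kappa_3(A)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that $\lambda$ is $f$-dominant. Let $H=(A+A^H)/2$. If $Av=\lambda v$, then $v^H(H-\lambda I)v=0$, so $Hv=\lambda v$ and $A^Hv=\lambda v$. Thus $A$ is unitarily similar to $\lambda I_m\oplus D$, where $D-\lambda I$, if present, is nonsingular and has positive semidefinite Hermitian part. For $t\ge0$ and a unit vector $y$,
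\[
\|(D+tI)y\|^2\ge\|(D-\lambda I)y\|^2+(\lambda+t)^2>(\lambda+t)^2,
\]
and so
\begin{equation}\label{eq:resolvent}
\|(D+tI)^{-1}\|_2<(\lambda+t)^{-1}.
\end{equation}
Let $\mu$ be the Stieltjes measure. Put $\mathrm d\nu=\mathrm d\mu$ if $f$ is the Stieltjes function, and $\mathrm d\nu=t\d\mu$ if $f(z)/z$ is. With the minus sign in the first case and the plus sign in the second,
\[
f[x,y]=\pm\int_0^\infty\frac{\mathrm d\nu(t)}{(x+t)(y+t)},\qquad
L_f(D,E)=\pm\int_0^\infty(D+tI)^{-1}E(D+tI)^{-1}\d\nu(t);
\]
see~\cite[Corollary~3 and Theorem~4]{Schweitzer2022} for the second formula. Since $f$ is nonconstant, $\nu\ne0$. Hence $|f^{(k)}(\lambda)|=k!\int_0^\infty(\lambda+t)^{-k-1}\d\nu(t)>0$ for all $k\ge1$, and~\eqref{eq:resolvent} implies~\eqref{eq:dominant}. Theorem~\ref{the:simple} now gives the assertion for $k\le2$, and for all $k$ if $m=1$.

Let $f$ be a M\"obius transformation. It is not affine, because $f''(\lambda)\ne0$. As $f$ is analytic on $\C\setminus(-\infty,0]$, we have $f(z)=\beta_0+\beta_1/(z+t_0)$ with $t_0\ge0$. Let $\sigma(B)$ be the smallest singular value of $B+t_0I$, so that $\kappa_1(B)=|\beta_1|\sigma(B)^{-2}$ whenever $\sigma(B)>0$. A perturbation of small norm $\varepsilon$ changes $\sigma(B)$ by at most $\varepsilon$, and a suitable rank-one perturbation lowers it by exactly $\varepsilon$. By induction,
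\[
\kappa_k(B)=k!\,|\beta_1|\,\sigma(B)^{-k-1},
\]
where the case $k=2$ is the formula for the inverse in~\cite{HighamRelton2014}. By~\eqref{eq:resolvent}, $\sigma(A)=\lambda+t_0$. This completes the proof of~(i).

Finally, if $f$ is exceptional at $\lambda$, then $\alpha\ne1$ and $f'f'''/(f'')^2=(\alpha-2)/(\alpha-1)$. The left-hand side is real at $\lambda$. So $\alpha$ is real, which leaves $\alpha=-1$, and $f$ is a M\"obius transformation by the identity theorem. Part~(ii) therefore follows from Theorem~\ref{the:multiple}.\hfill\qed
\end{proof}

\begin{remark}
The jump is easy to see for $f(z)=z^{1/2}$. We have $\kappa_2(I_2)=1/4$. For the plane rotation $B$ by an angle $\theta\in(0,\pi)$, only the off-diagonal pair is active, and~\eqref{eq:normal} gives $\kappa_2(B)=\sqrt2/(8\cos^2(\theta/2))$. This tends to $1/(4\sqrt2)$ as $\theta\to0$.
\end{remark}

\section{Computing the level-2 condition number}\label{sec:computation}

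We now consider the cost of evaluating~\eqref{eq:main}, first for typical matrices and then in the worst case.

\subsection{The generic case}

Assume that one first or second Fr\'echet derivative costs $\calO(n^3)$ operations, as it does for common functions with the methods of~\cite{HighamRelton2014,Schweitzer2022}. Forming the Kronecker matrix in the bound~\eqref{eq:HR} then takes $\calO(n^7)$ operations and $\calO(n^6)$ storage.

By contrast, the direction $V$ in Corollary~\ref{cor:generic} is a leading right singular vector of $L_f(A,\cdot)$, which is obtained when $\kappa_1(A)$ is computed by a singular value decomposition. Once $V$ is known, and under the assumptions of that corollary, \eqref{eq:generic} gives $\kappa_2(A)$ itself in $\calO(n^3)$ further operations.

\subsection{The worst case}

If $\calT(A)$ has large dimension, \eqref{eq:main} amounts to maximizing a quartic form on a sphere. We show that this difficulty cannot be avoided. We use the theorem of Motzkin and Straus~\cite{MotzkinStraus1965}: a graph on $\{1,\dots,r\}$ with clique number $q$ satisfies
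\begin{equation}\label{eq:MS}
\max\Bigl\{\sum_{\text{edges }\{u,v\}}p_up_v:\ p_i\ge0,\ \sum_ip_i=1\Bigr\}=\frac12\Bigl(1-\frac1q\Bigr).
\end{equation}
Computing $q$ is NP-hard~\cite{Karp1972}, and~\eqref{eq:MS} is a standard tool for proving hardness of optimization problems on spheres~\cite{HillarLim2013}. The task here is to realize the left-hand side through a matrix function.

\begin{theorem}\label{the:hard}
Given a nilpotent bidiagonal matrix $A\in\mathbb Q^{n\times n}$ and a positive integer $d\le n$, it is NP-hard to approximate $\kappa_2(A)$ for $f(z)=z^d$ with relative error at most $n^{-2}$.
\end{theorem}
\begin{proof}
Consider a graph with $r\ge2$ vertices, and put $N=2r(r-1)$ and $\tau=17N$. Define weights $b_i(a)$ for $1\le i\le r$ and $0\le a\le N$ as follows. Number the pairs $u<v$ by $k=0,\dots,N/4-1$. For the $k$th pair, set $b_u(4k+1)=2$, and set $b_v(4k+2)=1/2$ if $\{u,v\}$ is an edge and $b_v(4k+3)=1/2$ if it is not. All other weights equal $1$.

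Let $B$ act on a space with orthonormal basis $y_{i,a}$ by
\[
By_{i,a}=\frac{b_i(a+1)}{b_i(a)}\,y_{i,a+1}\quad(a<N),\qquad By_{i,N}=0.
\]
Then $\|B^a\|_2\le4$ for all $a$, $B^N=\sum_iy_{i,N}y_{i,0}^T$ and $B^{N+1}=0$. Let $e_1,e_2$ be the standard basis of $\C^2$, and take
\[
A_0=\tau e_2e_1^T,\qquad A=A_0\oplus B,\qquad d=N+2.
\]
The matrix $A$ is nilpotent and bidiagonal, of order $n=2+r(N+1)>2r^2$.

We partition matrices conformally with $A$. From $L_f(A,E)=\sum_{a+c=N+1}A^aEA^c$ we get
\[
L_f(A,E)=\begin{bmatrix}0&A_0E_{12}B^N\\B^NE_{21}A_0&\sum_{a=1}^NB^aE_{22}B^{N+1-a}\end{bmatrix}.
\]
The maps on the off-diagonal blocks have norm $\tau$, and the map on the last block has norm at most $16N<\tau$. Thus $\kappa_1(A)=\tau$. Solving $L_f(A,E)=\tau E^H$ shows that $\calT(A)$ consists of the matrices with
\[
E_{11}=0,\quad E_{22}=0,\quad E_{21}=\sum_ix_i\,y_{i,0}e_2^T,\quad E_{12}=\sum_i\bar x_i\,e_1y_{i,N}^T,\qquad x\in\C^r.
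\]
With $p_i=2|x_i|^2$, the condition $\|E\|=1$ becomes $\sum_ip_i=1$.

For such $E$, the matrix $G=L_f^{(2)}(A,E,E)=2\sum_{a+s+c=N}A^aEA^sEA^c$ is block diagonal. Only $s=N$ contributes to its first block, which equals $e_1e_2^T$. Only $s=1$ contributes to its second block, which equals
\[
2\tau\sum_{i,j}x_i\bar x_j\sum_{a=0}^{N-1}\frac{b_i(a)}{b_j(a+1)}\,y_{i,a}y_{j,a+1}^T.
\]
Hence
\[
\|G\|^2=1+\tau^2\sum_{a=0}^{N-1}\Bigl(\sum_ip_ib_i(a)^2\Bigr)\Bigl(\sum_jp_jb_j(a+1)^{-2}\Bigr).
\]
The four terms $a=4k,\dots,4k+3$ belonging to a pair $u<v$ add up to
\begin{align*}
&(1-\tfrac34p_u)+(1+3p_u)(1+3p_v)+(1-\tfrac34p_v)+1&&\text{for an edge,}\\
&(1-\tfrac34p_u)+(1+3p_u)+(1+3p_v)+(1-\tfrac34p_v)&&\text{otherwise.}
\end{align*}
This is $4+\frac94(p_u+p_v)$, plus $9p_up_v$ in the case of an edge. Summing over all pairs and using Theorem~\ref{the:main} and~\eqref{eq:MS}, we obtain
\[
\kappa_2(A)^2=1+\tau^2\Bigl(N+\frac94(r-1)+\frac92\Bigl(1-\frac1q\Bigr)\Bigr)\le3\tau^2r^2.
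\]
The values for different $q\le r$ are more than $9\tau^2/(2r^2)$ apart. An approximation to $\kappa_2(A)$ with relative error at most $n^{-2}$ determines $\kappa_2(A)^2$ up to $9\tau^2r^2/n^2<9\tau^2/(4r^2)$, and so it determines $q$. Since $A$ and $d$ are constructed in polynomial time, the theorem follows.\hfill\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The absolute Frobenius-norm level-2 condition number of an analytic matrix function is given exactly by~\eqref{eq:main}, with no assumption on the matrix. For Stieltjes and related functions of positive definite matrices, the identity $\kappa_2(A)=|f''(\lambda_{\min})|$ of~\cite{Schweitzer2022} holds for any multiplicity of $\lambda_{\min}$. For nonconstant $f$ it extends to all levels precisely when $\lambda_{\min}$ is simple or $f$ is a M\"obius transformation.

Several questions remain. Theorem~\ref{the:multiple} does not decide whether $\kappa_3$ is finite at a multiple dominant eigenvalue for the powers $z^\alpha$ with nonreal unimodular $\alpha$. The exponent in Theorem~\ref{the:hard} grows with $n$, and we do not know the complexity for a fixed function such as the exponential. Finally, Lemma~\ref{lem:takagi} relies on the Frobenius inner product, so other norms will need a different argument.

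\begin{thebibliography}{99}

\bibitem{Higham2008}
N.~J. Higham, Functions of Matrices: Theory and Computation, SIAM, Philadelphia, 2008.

\bibitem{Demmel1987}
J.~W. Demmel, On condition numbers and the distance to the nearest ill-posed problem, Numer.\ Math. 51 (1987) 251--289.

\bibitem{DHigham1995}
D.~J. Higham, Condition numbers and their condition numbers, Linear Algebra Appl. 214 (1995) 193--213.

\bibitem{HighamRelton2014}
N.~J. Higham, S.~D. Relton, Higher order Fr\'echet derivatives of matrix functions and the level-2 condition number, SIAM J.\ Matrix Anal.\ Appl. 35~(3) (2014) 1019--1037.

\bibitem{Schweitzer2022}
M.~Schweitzer, Integral representations for higher-order Fr\'echet derivatives of matrix functions: Quadrature algorithms and new results on the level-2 condition number, arXiv:2203.03930 (2022).

\bibitem{ARS2023}
B.~Arslan, S.~D. Relton, M.~Schweitzer, Structured level-2 condition numbers of matrix functions, arXiv:2304.14077 (2023).

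\bibitem{HornJohnson2013}
R.~A. Horn, C.~R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, Cambridge, 2013.

\bibitem{Danskin1967}
J.~M. Danskin, The Theory of Max-Min and its Application to Weapons Allocation Problems, Springer, Berlin, 1967.

\bibitem{Rubensson2023}
E.~H. Rubensson, Higher order derivatives of matrix functions, arXiv:2306.15814 (2023).

\bibitem{Palais1979}
R.~S. Palais, The principle of symmetric criticality, Comm.\ Math.\ Phys. 69 (1979) 19--30.

\bibitem{MotzkinStraus1965}
T.~S. Motzkin, E.~G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad.\ J.\ Math. 17 (1965) 533--540.

\bibitem{Karp1972}
R.~M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85--103.

\bibitem{HillarLim2013}
C.~J. Hillar, L.-H. Lim, Most tensor problems are NP-hard, J.\ ACM 60~(6) (2013), Article 45.

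\end{thebibliography}

\end{document}
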